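# Closed-Loop Risk and Minimax Sample Complexity of Distributionally Robust Safe Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how likely a distributionally robust safe stabilizing controller is to fail in closed loop. We consider control-affine systems that depend affinely on a constant random parameter in the unit ball of $\mathbb R^k$, $k\ge2$, known through $N$ samples. Existing designs impose barrier and Lyapunov constraints at each state separately, with risk level $\epsilon$ and Wasserstein radius $r$. We show that every continuous feedback satisfying these constraints keeps the system safe for all time and drives it to the origin, except with probability of order $(\epsilon+1/N)\rho^{-(k-1)/2}+\eta/\rho$. Here $\rho=r/\epsilon\le1$, $\eta$ is the distribution shift at deployment, and constants depend only on $k$. For small $\rho$ this is the minimax order: on a suitable smooth plant, no causal controller, adaptive or randomized, does better over all distributions for which the population constraints are feasible. If the uncertainty enters through polynomial vector fields, the upper bound also holds with $2n+m-1$ in place of $k-1$ and plant-dependent constants, for $n$ states and $m$ inputs. Finally, we show that with $\epsilon$ fixed and $r\to0$, the failure probability can tend to one as data accumulate.

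## I. Introduction

Autonomous systems are often deployed with physical parameters, such as payloads or friction coefficients, that are known only through measurements on other units. The approach of [1], [2] turns such samples into distributionally robust safety and stability constraints and solves a convex program at each state. Its guarantee is pointwise: at any given state, each constraint holds with probability at least $1-\epsilon$. The goal behind [1] is that the system itself be safe and stable with high probability. The first property does not imply the second, because the state depends on the parameter and may be carried to the very place where that parameter violates a constraint. Here we determine what the pointwise constraints guarantee in closed loop, how many samples this takes, and whether another controller could do better.

*Literature Review.* Control Lyapunov functions (CLFs) and control barrier functions (CBFs) reduce safe stabilization to inequalities that are affine in the input [3]. The work [2] robustifies them using the Wasserstein framework of [4], and [1] studies the feasibility and regularity of the resulting second-order cone program (SOCP). The radius in [1] is of order $N^{-1/k}$, so that the ambiguity set contains the true distribution. Smaller radii suffice for bounding expected losses [5], but such bounds do not concern trajectories.

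The gap between pointwise guarantees and guarantees uniform in the state is noted in [6], [7]. The former imposes a uniform constraint while training a policy offline. The papers [7], [8] apply scenario optimization to finitely parameterized barrier functions, and [9] certifies sampled rollouts. Minimax rates for learners that act through a Lyapunov-based quadratic program appear in [10]. Closest to our upper bound is the idea in [11] of enclosing most of the probability in a box and then solving a robust problem. A box, however, can make that problem infeasible even when it is feasible with a margin on the true support. We are not aware of earlier sharp closed-loop bounds for the pointwise program, or of lower bounds over all causal controllers in this model.

Our proofs use three classical ideas: the approximation of convex bodies by Dudley [12] and Bronshteyn and Ivanov [13], Tukey's statistically equivalent blocks [14], and the unseen-sample argument of learning theory [15].

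*Statement of Contributions.* We study safe stabilization when a bounded parameter is drawn once and then stays constant. Our first contribution is an infinite-horizon bound on the failure probability of every continuous feedback that satisfies the constraints of [1], [2]. It allows distribution shift, and the CLF and CBFs may be chosen after seeing the data. Our main contribution is a minimax theorem, sharp up to factors depending only on $k$. We construct one smooth plant on which no causal controller improves on this order in the worst case. We also show that the same program attains the order on every plant, once the samples that make it infeasible are discarded. In particular, if the constraints are feasible on the convex hull of the support enlarged by a small margin $\rho$, a small risk $\delta$ requires order $\delta^{-1}\rho^{-(k-1)/2}$ samples in the worst case. Our final contribution is an example showing that the customary radius needs at least order $\delta^{-k}\rho^{-k(k+1)/2}$ samples at the same margin, and that with a fixed risk level it can lead to certain failure.

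## II. Preliminaries

We recall the robust form of Wasserstein risk constraints and the certificates used for safe stabilization. We write $|\cdot|$ for the Euclidean norm, $\mathbb B^k$ for the closed unit ball, and $[N]=\{1,\dots,N\}$. The support function of a compact set $K$ is $\sigma_K(y)=\max_{\zeta\in K}y^T\zeta$, and $\mathcal W_1$ is the 1-Wasserstein distance. Probabilities and expectations are outer ones where measurability is in question.

### A. Distributionally Robust Risk Constraints

Let $\mathbb P$ have compact support in $\mathbb R^k$ and let $\epsilon\in(0,1)$. The conditional value-at-risk
$$\operatorname{CVaR}^{\mathbb P}_{1-\epsilon}(y^T\xi)=\inf_{t\in\mathbb R}\big\{\epsilon^{-1}\mathbb E_{\mathbb P}(y^T\xi+t)_+-t\big\}$$
is, by duality, the support function of the zonoid trimmed region [16]
$$Z_\epsilon(\mathbb P)=\{\mathbb E_{\mathbb P}[\omega(\xi)\xi]:\ 0\le\omega\le1/\epsilon,\ \mathbb E_{\mathbb P}\,\omega(\xi)=1\}.\tag{1}$$
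We let $Z_0(\mathbb P)$ be the convex hull of the support. Taking for $\omega$ a normalized indicator shows that, for $\epsilon>0$,
$$t>\sigma_{Z_\epsilon(\mathbb P)}(y)\quad\Longrightarrow\quad\mathbb P(y^T\xi\ge t)<\epsilon.\tag{2}$$

Let $\mathbb P_N$ be the empirical distribution of independent samples $\xi^1,\dots,\xi^N$ from $\mathbb P$. By [2, Proposition IV.1], with $\mathbb P'$ ranging over distributions on $\mathbb R^k$,
$$\sup_{\mathcal W_1(\mathbb P',\mathbb P_N)\le r}\operatorname{CVaR}^{\mathbb P'}_{1-\epsilon}(y^T\xi)=\sigma_{K_N}(y),\qquad K_N=Z_\epsilon(\mathbb P_N)+\frac r\epsilon\,\mathbb B^k.\tag{3}$$
If $\epsilon\le1/N$, then $Z_\epsilon(\mathbb P_N)$ is the convex hull of the samples.

### B. Certificates of Safety and Stability

As in [1], consider
$$\dot x=f(x,u,\xi)=\Big(F(x)+\sum_{j=1}^kW_j(x)\xi_j\Big)\underline u,\qquad\underline u=[1;u],\tag{4}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $F,W_j$ continuous. A *task* consists of such a plant, a safe set $\mathcal S$, and a set $\mathcal X_0$ of initial states.

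A *certificate* consists of $C^1$ functions $h_1,\dots,h_{M-1},V$, strictly increasing functions $\alpha_l:\mathbb R\to\mathbb R$ with $\alpha_l(0)=0$, and a continuous function $\gamma$. We require that $V$ and $\gamma$ be positive definite, that $\mathcal C=\{x:h_l(x)\ge0\text{ for all }l\}$ be compact, and that $\mathcal X_0\subset\mathcal C\subset\mathcal S$. The CBF and CLF constraints are $G_l\le0$, where
$$G_l=-\nabla h_l^Tf-\alpha_l(h_l)\quad(l<M),\qquad G_M=\nabla V^Tf+\gamma.$$
A continuous feedback $\kappa$ on an open set $\mathcal O\supset\mathcal C$ is *valid for $\xi$* if $G_l(x,\kappa(x),\xi)\le0$ for all $x\in\mathcal O$ and $l\in[M]$. A nonempty compact set $K\subset\mathbb R^k$ is *certifiable* if, for some certificate, one feedback is valid for every $\zeta\in K$.

**Lemma II.1** *(Valid feedbacks are safe and stabilizing).* If $\kappa$ is valid for $\xi$, then every maximal solution of $\dot x=f(x,\kappa(x),\xi)$ starting in $\mathcal C$ is defined on $[0,\infty)$, stays in $\mathcal C$, and tends to $0$.

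*Proof.* In $\mathcal O$ we have $\dot h_l>0$ whenever $h_l<0$, so no $h_l$ can become negative. Solutions therefore stay in the compact set $\mathcal C$ and are complete. Since $\int_0^\infty\gamma(x(t))\,dt\le V(x(0))$, the state tends to $0$ along a sequence of times. As $V(x(t))$ is nonincreasing, it tends to $0$, and hence so does $x(t)$. ∎

Omitting $V$ gives a safety filter. All our upper bounds then hold with the convergence requirement dropped.

## III. Problem Statement

Given a certificate and a nominal controller $\kappa_0$, the DRO-SOCP of [1], [2] is
$$\min_u|u-\kappa_0(x)|^2\quad\text{s.t.}\quad\sup_{\mathcal W_1(\mathbb P',\mathbb P_N)\le r}\operatorname{CVaR}^{\mathbb P'}_{1-\epsilon}\big(G_l(x,u,\xi)\big)\le0,\quad l\in[M].\tag{5}$$
By (3), its constraints say that $G_l(x,u,\zeta)\le0$ for all $\zeta\in K_N$. The deployed plant has a constant parameter $\xi$, drawn independently of the samples from a distribution $\mathbb Q$ that may differ from $\mathbb P$.

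We compare (5) with every *causal controller*, that is, every map $\mu$ assigning an input to each time $t$ and state history $x|_{[0,t]}$. A solution is a locally absolutely continuous path from $\mathcal X_0$ that satisfies (4) with $u(t)=\mu(t,x|_{[0,t]})$ for almost all $t$. The controller *succeeds at $\xi$* if

- from every point of $\mathcal X_0$ there is a solution on $[0,\infty)$,
- no solution leaves $\mathcal S$, and
- every solution on $[0,\infty)$ tends to $0$.

Otherwise it *fails at $\xi$*. By Lemma II.1 and Peano's theorem, a feedback valid for $\xi$, extended by zero outside $\mathcal O$, succeeds at $\xi$.

Our first goal is to bound $\mathbb Q(\text{failure})$ for feedbacks that satisfy the constraints of (5). Our second goal is to find the smallest risk that any design can guarantee. Call $\mathbb P$ *$(\epsilon_0,\rho)$-feasible* if it is supported in $\mathbb B^k$ and $Z_{\epsilon_0}(\mathbb P)+\rho\mathbb B^k$ is certifiable. For $\epsilon_0>0$, this says that some certificate and continuous feedback satisfy
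$$\operatorname{CVaR}^{\mathbb P}_{1-\epsilon_0}\big(G_l(x,\kappa(x),\xi)\big)\le-\rho\,|\nabla_\xi G_l|\quad\text{on }\mathcal O,\quad l\in[M].$$
This is the slack hypothesis of [1, Proposition IV.4], with the slack measured in parameter space.

A *design rule* maps the samples, and possibly an independent random seed, to a causal controller. It may depend on the task and on $N,\epsilon_0,\rho,\eta$. The *minimax risk* of a task is
$$\mathcal R(N,\epsilon_0,\rho,\eta)=\inf_{\text{rules}}\ \sup_{\mathbb P,\mathbb Q}\ \mathbb E\big[\mathbb Q(\text{failure})\big],$$
where $\mathbb P$ is $(\epsilon_0,\rho)$-feasible and $\mathcal W_1(\mathbb P,\mathbb Q)\le\eta$.

## IV. Closed-Loop Risk Analysis

In this section, we bound the failure probability of (5). We start by measuring the set of directions through which the parameter acts. Let $Y$ be the set of unit vectors that are positive multiples of
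$$\big(q^TW_1(x)\underline u,\dots,q^TW_k(x)\underline u\big)\quad\text{for some }x,q\in\mathbb R^n,\ u\in\mathbb R^m.$$
We assume $Y\neq\emptyset$, since otherwise there is no uncertainty.

The plant has *uncertainty dimension at most $d$*, with constants $J$ and $\Gamma>0$, if $Y$ is covered by the images of $J$ maps $y_c\in C^2(\mathbb B^d;\mathbb R^k)$ with
$$|Dy_c(\theta)v|\le\Gamma,\qquad|D^2y_c(\theta)[v,v]|\le\Gamma\qquad\text{for all }\theta\in\mathbb B^d,\ |v|=1.$$
In that case we write
$$\mathcal D(\rho)=J\big(1+6\sqrt{\Gamma/\rho}\big)^d.\tag{6}$$

**Proposition IV.1** *(Bounds on the uncertainty dimension).*

(i) Every plant with $k\ge2$ has uncertainty dimension at most $k-1$, with $J=2$ and $\Gamma=4$.

(ii) If the $W_j$ are polynomial, the uncertainty dimension is at most $2n+m-1$, with constants depending on the plant.

*Proof.* (i) The two maps $\theta\mapsto(2\theta,\pm(1-|\theta|^2))/(1+|\theta|^2)$ on $\mathbb B^{k-1}$ cover the unit sphere. Up to an isometry, each equals $2\iota(\theta,1)$, where $\iota(z)=z/|z|^2$. For unit $v$, differentiation gives $|D\iota(z)v|=|z|^{-2}$ and $|D^2\iota(z)[v,v]|=2|z|^{-3}$, and here $|z|\ge1$.

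(ii) The set $Y$ is the image of a semialgebraic subset of $\mathbb R^n\times S^{n-1}\times\mathbb R^m$ under a semialgebraic map. Its closure is thus compact and semialgebraic, of dimension at most $2n+m-1$. By [17, Theorem 0.1], every closed subanalytic set is the image, under a proper analytic map, of a real analytic manifold of the same dimension. Here that manifold is compact, so finitely many closed coordinate balls cover it. ∎

For a compact set $K$, define the *excess*
$$e_K(\xi)=\sup_{y\in Y}\big(y^T\xi-\sigma_K(y)\big).$$
It is convex and 1-Lipschitz, and $e_{K+\rho\mathbb B^k}=e_K-\rho$. For any certificate, $G_l$ is affine in $\xi$, and its gradient is zero or a positive multiple of a vector in $Y$. Hence
$$\text{a feedback valid for all }\zeta\in K\text{ is valid for every }\xi\text{ with }e_K(\xi)\le0.\tag{7}$$
Integrating the $(1/s)$-Lipschitz function $\min\{1,(1+e_K/s)_+\}$ against $\mathbb P$ and $\mathbb Q$ gives, for $s>0$,
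$$\mathbb Q(e_K>0)\le\mathbb P(e_K>-s)+\mathcal W_1(\mathbb P,\mathbb Q)/s.\tag{8}$$

The next result replaces the continuum of directions by finitely many nonlinear scores. A net of directions would need order $\rho^{-d}$ points. Adding a quadratic term halves the exponent, as it does for convex bodies in [12], [13].

**Lemma IV.2** *(Reduction to finitely many scores).* Let $\rho>0$. There are at most $\mathcal D(\rho)$ continuous functions $\psi_p:\mathbb B^k\to\mathbb R$ with the following property. For every $\xi\in\mathbb B^k$ and $y\in Y$, there is an index $p$ such that
$$\xi'\in\mathbb B^k,\quad y^T\xi'\le y^T\xi-\rho\quad\Longrightarrow\quad\psi_p(\xi')<\psi_p(\xi).$$

*Proof.* Take a $\frac12\sqrt{\rho/\Gamma}$-net of $\frac32\mathbb B^d$. By the volume bound, it can be chosen with at most $(1+6\sqrt{\Gamma/\rho})^d$ points. For each map $y_c$ and each net point $\bar\theta$, let $p=(c,\bar\theta)$ and
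$$\psi_p(\xi)=\min_{\theta\in\mathbb B^d}\big\{y_c(\theta)^T\xi+\Gamma|\theta-\bar\theta|^2\big\}.$$

Given $\xi$ and $y=y_c(\theta_0)$, the point $\theta^*=\theta_0+Dy_c(\theta_0)^T\xi/(2\Gamma)$ lies in $\frac32\mathbb B^d$. Choose a net point $\bar\theta$ closest to it. The function $\Phi(\theta)=y_c(\theta)^T\xi+\Gamma|\theta-\bar\theta|^2$ is $\Gamma$-strongly convex, and $|\nabla\Phi(\theta_0)|=2\Gamma|\theta^*-\bar\theta|\le\sqrt{\Gamma\rho}$. Therefore
$$\psi_p(\xi)\ge\Phi(\theta_0)-\frac{|\nabla\Phi(\theta_0)|^2}{2\Gamma}\ge\Phi(\theta_0)-\frac\rho2.$$
For $\xi'$ as in the statement, evaluating at $\theta_0$ gives $\psi_p(\xi')\le\Phi(\theta_0)-\rho$. ∎

We also need a bound that is uniform over thresholds on the scores. It is a form of the sampling-and-discarding bound of [18], which we derive from Tukey's blocks [14].

**Lemma IV.3** *(Uniform bound for thresholds).* Let $\psi_1,\dots,\psi_D$ be Borel functions and $\beta\in(0,1)$. For $t\in\mathbb R^D$, let $A(t)=\{\xi:\psi_p(\xi)>t_p\text{ for some }p\}$, and let $j(t)$ be the number of samples in $A(t)$. With probability at least $1-\beta$,
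$$\mathbb P(A(t))\le\frac{5(j(t)+D)+2\ln(1/\beta)}N\qquad\text{for all }t\in\mathbb R^D.$$

*Proof.* Attach an independent uniform label $U$ to $\xi$ and to each sample. Replace the value $a=\psi_p(\xi)$ by $\mathbb P(\psi_p<a)+U\,\mathbb P(\psi_p=a)$. Outside one null set, every $A(t)$ is a set of the same form for the new scores. We may thus assume that the scores have atomless distributions.

Fix positive integers $s_1,\dots,s_D$ with sum $s\le N$. For $p=1,\dots,D$ in turn, perform the following step $s_p$ times: remove the remaining sample with the largest $\psi_p$, and cut off the region where $\psi_p$ exceeds that value.

Conditionally on the first $i$ steps, the remaining samples are independent with law $\mathbb P$ conditioned on the uncut region. The fraction of this region that survives the next cut is therefore distributed as the maximum of $N-i$ uniform variables. Uniform order statistics obey the same recursion. Hence the total mass cut off is distributed as the $s$-th smallest of $N$ uniform variables, and it exceeds $a\in[0,1]$ with probability
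$$\Pr\big(\operatorname{Bin}(N,a)\le s-1\big)\le2^{s-1}\,\mathbb E\,2^{-\operatorname{Bin}(N,a)}\le2^{s-1}e^{-Na/2}.$$
There are at most $2^{s-1}$ tuples with sum $s$, and $\sum_{s\ge1}4^{s-1}e^{-5s/2}<1$. So, with probability at least $1-\beta$, every tuple cuts off a mass at most $(5s+2\ln(1/\beta))/N$.

Now fix $t$. We may assume $j(t)+D\le N$, since otherwise the bound exceeds one. For each $p$ in turn, repeat the step until a sample outside $A(t)$ is removed. That sample has $\psi_p\le t_p$, so the region $\{\psi_p>t_p\}$ has been cut off. The resulting tuple has $s\le j(t)+D$ and cuts off all of $A(t)$. ∎

We can now state the closed-loop guarantee.

**Theorem IV.4** *(Closed-loop risk of the DRO-SOCP).* Let the plant have uncertainty dimension at most $d$, let $\mathbb P$ be supported in $\mathbb B^k$, and fix $\rho>0$ and $\beta\in(0,1)$. With probability at least $1-\beta$ over the samples, the following holds for every $\epsilon\in(0,1)$, every certificate, and every $\mathbb Q$. Any continuous feedback that satisfies the constraints of (5) with $r=\rho\epsilon$ on an open set containing $\mathcal C$ has
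$$\mathbb Q(\text{failure})\le\frac{5\lceil\epsilon N\rceil\,\mathcal D(\rho/2)+2\ln(1/\beta)}N+\frac{2\,\mathcal W_1(\mathbb P,\mathbb Q)}\rho.\tag{9}$$

*Proof.* Take the $D\le\mathcal D(\rho/2)$ scores of Lemma IV.2 for the margin $\rho/2$, and work on the event of Lemma IV.3. Put $j=\lceil\epsilon N\rceil$, and let $t_p$ be the $j$-th largest of $\psi_p(\xi^1),\dots,\psi_p(\xi^N)$. Then $A(t)$ contains at most $(j-1)D$ samples.

Suppose $\xi\in\mathbb B^k$ and $e_{K_N}(\xi)>-\rho/2$. Some $y\in Y$ then satisfies $y^T\xi-\rho/2>\sigma_{Z_\epsilon(\mathbb P_N)}(y)$. By (2), at most $j-1$ samples have $y^T\xi^i\ge y^T\xi-\rho/2$. By Lemma IV.2, there is one index $p$ for which all other samples have $\psi_p(\xi^i)<\psi_p(\xi)$. Thus $\psi_p(\xi)>t_p$, that is, $\xi\in A(t)$.

Lemma IV.3 now bounds $\mathbb P(e_{K_N}>-\rho/2)$ by the first term in (9). By (7) and Lemma II.1, failure requires $e_{K_N}(\xi)>0$. We conclude by (8) with $s=\rho/2$. ∎

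**Remark IV.5** *(Role of the radius).* The theorem does not require the ambiguity set to contain $\mathbb P$, and the radius enters only through the margin $r/\epsilon$. For the unicycle in [1], $k=3$, and the risk without shift is at most of order $(\epsilon+1/N)\epsilon/r$ when $r\le\epsilon$. For a linear plant with all $k=n(n+m)$ entries uncertain, $Y$ is a smooth image of $S^{n-1}\times S^{n+m-1}$, so one may take $d=2n+m-2$. •

**Remark IV.6** *(Unbounded parameters).* Extend each score outside $\mathbb B^k$ by a constant below its minimum. Lemma IV.2 then holds for all $\xi'\in\mathbb R^k$. After rescaling, the same proof gives (9) for arbitrary $\mathbb P$ and any fixed $R>0$, with $\mathcal D(\rho/(2R))$ in place of $\mathcal D(\rho/2)$ and the additional term $\mathbb P(|\xi|>R)$. •

## V. Minimax Analysis

In this section, we show that the order in (9) is a limit of the control problem itself.

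**Theorem V.1** *(Minimax risk of safe stabilization).*

(i) For every task whose plant has uncertainty dimension at most $d$, and all $N\ge1$, $\epsilon_0\in[0,1)$, $\eta\ge0$, and $\rho>0$,
$$\mathcal R(N,\epsilon_0,\rho,\eta)\le7\Big(\epsilon_0+\frac1N\Big)\mathcal D(\rho/4)+\frac{4\eta}\rho.$$
For any plant with $k\ge2$ and $\rho\le1$, one may replace $\mathcal D(\rho/4)$ by $2(625/\rho)^{(k-1)/2}$.

(ii) For every $k\ge2$ there is a task with a smooth plant, $n=k+2$, $m=1$, and a single initial state in the interior of $\mathcal S$, such that, for all $N\ge1$, $\epsilon_0\in[0,1)$, $\eta\ge0$, and $\rho\in(0,1/20]$,
$$\mathcal R(N,\epsilon_0,\rho,\eta)\ge\frac1{20}\min\Big\{1,\ \Big(\epsilon_0+\frac1N\Big)(144\rho)^{-(k-1)/2}+\frac\eta\rho\Big\}.$$

### A. An Optimal Design Rule

*Proof of Theorem V.1(i).* The rule selects a largest set $I\subset[N]$ for which
$$K_I=\operatorname{conv}\{\xi^i:i\in I\}+\tfrac\rho2\mathbb B^k$$
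is certifiable, and returns a feedback valid on $K_I$. These are the constraints of (5) on the retained samples, with $\epsilon=1/(N+1)$ and $r=\rho\epsilon/2$. If no nonempty set qualifies, the rule takes $I=\emptyset$ and returns any controller.

We first bound the number of discarded samples. Write $Z=Z_{\epsilon_0}(\mathbb P)$. We claim that
$$\mathbb P(e_Z>\rho/2)\le\epsilon_0\,\mathcal D(\rho/2).\tag{10}$$
This is clear if $\epsilon_0=0$. Otherwise, let $\xi\in\mathbb B^k$ have $e_Z(\xi)>\rho/2$. By (2) and Lemma IV.2, one of the scores for the margin $\rho/2$ satisfies $\mathbb P\{\xi':\psi_p(\xi')\ge\psi_p(\xi)\}\le\epsilon_0$. For fixed $p$, the points $\xi$ with this property form an upper tail of $\psi_p$ of probability at most $\epsilon_0$. Summing over $p$ proves (10).

Let $I_0=\{i:e_Z(\xi^i)\le\rho/2\}$. Since $e_Z$ is convex and 1-Lipschitz, $e_{Z+\rho\mathbb B^k}\le0$ on $K_{I_0}$. By (7), $K_{I_0}$ is certifiable whenever $I_0\ne\emptyset$. Hence $|I|\ge|I_0|$, and $\mathbb E(N-|I_0|)\le N\epsilon_0\mathcal D(\rho/2)$ by (10).

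Now take the scores for the margin $\rho/4$ and put $t_p=\max_{i\in I}\psi_p(\xi^i)$. The set $A(t)$ contains at most $N-|I_0|$ samples. By Lemma IV.2, it contains every $\xi\in\mathbb B^k$ with $e_{K_I}(\xi)>-\rho/4$. Lemma IV.3, (7), and (8) give, with probability at least $1-\beta$,
$$\mathbb Q(\text{failure})\le\frac{5\big(N-|I_0|+\mathcal D(\rho/4)\big)+2\ln(1/\beta)}N+\frac{4\eta}\rho.$$
If $I=\emptyset$, this is trivially true. Integrating over $\beta$ bounds the expected risk by
$$5\epsilon_0\mathcal D(\rho/2)+\frac{5\mathcal D(\rho/4)+2}N+\frac{4\eta}\rho,$$
which implies the stated inequality. The last assertion follows from Proposition IV.1(i) and (6). ∎

### B. A Plant That Forces an Early Decision

The lower bound must hold against controllers that learn online. We use a plant that reveals all coordinates of $\xi$ but one, then asks for an irreversible decision, and only afterwards lets the last coordinate act.

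Write $\xi=(a,b)\in\mathbb R^{k-1}\times\mathbb R$. For $z\in\mathbb R^{k-1}$, define
$$T_\pm(z,\xi)=\pm b-\tfrac12-|z|^2+2z^Ta=\pm b-\big(\tfrac12-|a|^2\big)-|z-a|^2.\tag{11}$$
These functions are affine in $\xi$. They measure how far $\xi$ lies beyond the planes tangent at $a=z$ to the paraboloids $b=\pm(\frac12-|a|^2)$.

Fix smooth functions $\varphi,\vartheta:\mathbb R\to[0,1]$. The function $\varphi$ is supported in $[\frac18,\frac78]$ and equals one on $[\frac14,\frac34]$. The function $\vartheta$ vanishes on $(-\infty,-\frac12]$ and equals one on $[0,\infty)$. For $x=(\tau,z,v,w)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R\times\mathbb R$, put
$$g_+=\varphi(\tau-3)\vartheta(v),\quad g_-=\varphi(\tau-2)\vartheta(-v),\quad\Delta=g_+T_++g_-T_-,\quad\ell=\vartheta(1-\tau).$$
With $\nu^{-1}=\int_5^6\varphi(\tau-5)\tau^{-1}d\tau$, the plant is
$$\begin{aligned}\dot\tau&=-\tau(1-g_+-g_--\Delta),&\qquad\dot z&=\nu\varphi(\tau-5)\,a-\ell z,\\ \dot v&=\varphi(\tau-4)\,u-\ell v,&\dot w&=(\Delta-\ell)\,w.\end{aligned}\tag{12}$$
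It has the form (4). The initial state is $x_0=(6,0,0,1)$ and the safe set is $\mathcal S=\{|w|\le2\}$.

The variable $\tau$ is a decreasing clock. On $(5,6)$, the vector $a$ is copied into $z$. On $(4,5)$, the controller chooses $v$. On $(3,4)$ and $(2,3)$, the state meets two gates, and $v$ can disable either one but not both. For $\tau\le1$, the dynamics are $\dot x=-x$.

**Lemma V.2** *(Incompatible pairs).* Let $|a|\le\frac12$, $\rho>0$, and $\xi^\pm(a)=\big(a,\pm(\frac12-|a|^2+\rho)\big)$. No causal controller for (12) succeeds at both $\xi^+(a)$ and $\xi^-(a)$.

*Proof.* Suppose one does. Restrict a solution for $\xi^+(a)$ to $[0,t_1]$, where $t_1=\ln(3/2)$. On this interval $\tau=6e^{-t}\ge4$ and $g_\pm=0$, so $b$ does not enter the dynamics. The same path is therefore a solution for $\xi^-(a)$. At time $t_1$, we have $\tau=4$, $z=a$, and $w=1$.

Let $s=+$ if $v(t_1)\ge0$, and $s=-$ otherwise. Continue the path with the parameter $\xi^s(a)$. While $\tau\in[2,4]$, the input has no effect, $z$ and $v$ are constant, $T_s=\rho$, and $T_{-s}<0$.

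If $s=-$, then $\dot\tau<0$ on $[3,4]$, so $\tau$ reaches $3$ in finite time. In either case, the factor $\vartheta$ in $g_s$ equals one, and on the interval of that gate
$$\dot\tau=-\tau\big(1-(1+\rho)g_s\big).$$
Thus $\tau$ decreases to the largest point at which $g_s=1/(1+\rho)$ and never leaves $[2,4]$. The continuation is therefore a closed-loop solution whatever the controller does. Along it, $\Delta\to\rho/(1+\rho)>0$ and $\ell=0$, so $w\to\infty$. This solution leaves $\mathcal S$, a contradiction. ∎

The next result provides certificates for this plant.

**Lemma V.3** *(Certifiable sets).* Let $K\subset\mathbb R^k$ be nonempty and compact. If the sets
$$E_\pm=\{z:\max_{\zeta\in K}T_\pm(z,\zeta)\ge0\}$$
are disjoint, then $K$ is certifiable for (12).

*Proof.* The sets $E_\pm$ are closed, so there is a smooth $\bar v:\mathbb R^{k-1}\to[-1,1]$ equal to $\mp1$ on $E_\pm$. Write $\tilde v=v-\bar v(z)$. Let $\chi\ge0$ be smooth and positive exactly on $(\frac32,\frac{19}4)$, with $\chi'>0$ on $(\frac32,\frac{17}4]$ and $\chi(2)>2$. Put $c=\max|\chi'|$. For $A\ge1$ to be chosen, let $\Lambda=50c\sqrt A$ and
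$$V=A\tau^2+|z|^2+v^2+w^2,\qquad\kappa=-\Lambda\tilde v,$$
$$h_1=1-\chi(\tau)^2\tilde v^2,\qquad h_2=2-\tau^2/37-w^2,\qquad h_3=37A-V.$$
The set $\mathcal C$ is compact and $x_0\in\mathcal C\subset\mathcal S$. On $\mathcal C$, both $|z|$ and $|\tilde v|$ are at most $8\sqrt A$. In Steps 1–3, $x\in\mathcal C$, the parameter lies in $K$, and $u=\kappa(x)$.

*Step 1: the clock does not stall.* If $g_+>0$, then $\tau\in(3,4)$ and $v>-\frac12$. Also $|\tilde v|\le1/\chi(\tau)<\frac12$, so $\bar v(z)>-1$. Hence $z\notin E_+$ and $T_+<0$. In the same way, $g_->0$ implies $T_-<0$. At most one of $g_\pm$ is nonzero, so
$$\Delta\le0,\qquad1-g_+-g_--\Delta>0.$$
In particular, $\tau\dot\tau<0$ whenever $\tau\ne0$.

*Step 2: $\dot V<0$ for $x\ne0$.* We have
$$\tfrac12\dot V=A\tau\dot\tau+\nu\varphi(\tau-5)z^Ta+\varphi(\tau-4)v\kappa+\Delta w^2-\ell(|z|^2+v^2+w^2).$$
For $\tau\le1$, this equals $-V$. For $1<\tau\le4$, the first term is negative and the others are nonpositive. For $\tau>4$, the first term is at most $-16A$ and the last two vanish. The other two are bounded above by a multiple of $\sqrt A$, because $|z|\le8\sqrt A$ and $v\kappa=-\Lambda v(v-\bar v)\le\Lambda/4$. We fix $A$ so large that the sum is negative.

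*Step 3: $\dot h_l>0$ where $h_l=0$.* For $h_3$, this is Step 2. Next,
$$\dot h_2=-\tfrac2{37}\tau\dot\tau+2(\ell-\Delta)w^2.$$
Both terms are nonnegative. The first is positive unless $\tau=0$, and in that case $h_2=0$ makes the second equal to $4$.

If $h_1=0$, then $\chi|\tilde v|=1$, so $\tau\in(\frac32,\frac{19}4)$. There $\ell=0$ and $\dot z=0$, which gives
$$\dot h_1=-2\chi'(\tau)\,\dot\tau\,|\tilde v|+2\Lambda\varphi(\tau-4).$$
For $\tau\le\frac{17}4$, the first term is positive and the second is nonnegative. For larger $\tau$, we have $\varphi(\tau-4)=1$ and $|\dot\tau|\le5$, so $\dot h_1\ge-80c\sqrt A+100c\sqrt A>0$.

*Step 4: choice of rates.* By Step 3 and compactness, $\dot h_l+\alpha h_l>0$ on $\mathcal C\times K$ for a large constant $\alpha>0$. By Step 2, there is $\gamma_0\in(0,2)$ with $\dot V+\gamma_0V<0$ on $(\mathcal C\cap\{\tau\ge1\})\times K$. These strict inequalities persist on neighborhoods, uniformly over $K$. On the open set $\{\tau<1\}$, we have $\dot V=-2V\le-\gamma_0V$. Thus, with $\alpha_l(s)=\alpha s$ and $\gamma=\gamma_0V$, the feedback $\kappa$ is valid for all $\zeta\in K$ on one open set containing $\mathcal C$. ∎

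### C. The Lower Bound

*Proof of Theorem V.1(ii).* We use the task above. All distributions will be supported in the convex set
$$H=\{(a,b):|a|\le\tfrac12,\ |b|\le\tfrac12-|a|^2+\rho\}\subset\mathbb B^k.$$
Let $Z\subset H$ be nonempty and compact. We claim that $Z+\rho\mathbb B^k$ is certifiable if
$$\text{for each }|z|\le1\text{ there is a sign }s\text{ with }\max_{\zeta\in Z}T_s(z,\zeta)<-3\rho.\tag{13}$$
Indeed, enlarging $Z$ by $\rho\mathbb B^k$ raises the maximum by $\rho\sqrt{1+4|z|^2}$, which is at most $3\rho$ for $|z|\le1$. For $|z|>1$, (11) bounds the enlarged maximum by $\rho-|z|^2/4+3\rho|z|<0$. So Lemma V.3 applies.

Choose a maximal set $a_1,\dots,a_L\in\frac12\mathbb B^{k-1}$ with pairwise distances greater than $6\sqrt\rho$. Comparing volumes gives
$$L\ge(144\rho)^{-(k-1)/2}.$$
Let $\xi_j^\pm=\xi^\pm(a_j)$. For each $z$, at most one index $j$ has $|z-a_j|\le3\sqrt\rho$. Call it $j(z)$, and put $j(z)=1$ if there is none. By (11),
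$$T_s(z,\xi_j^s)=\rho-|z-a_j|^2,\qquad T_s(z,\xi_j^{-s})\le-\tfrac12,\qquad T_s(z,0)\le-\tfrac12.$$
Hence, on the set consisting of $0$ and the $2L$ points $\xi_j^\pm$,
$$T_s(z,\cdot)\le\rho\ \text{ at }\xi^s_{j(z)},\qquad T_s(z,\cdot)\le-8\rho\ \text{ at all other points}.\tag{14}$$

We prove three bounds. Each holds for every value of the random seed, so we may treat the rule as deterministic.

*(a) Finite samples.* Put $\pi=\min\{1/L,1/(2N)\}$. For $\mathbf s\in\{+,-\}^L$, let $\mathbb P_{\mathbf s}$ give mass $\pi$ to each $\xi_j^{s_j}$ and the remaining mass to $0$. By (14), the convex hull of its support satisfies (13) with the sign $-s_{j(z)}$. Thus every $\mathbb P_{\mathbf s}$ is $(\epsilon_0,\rho)$-feasible.

Draw $\mathbf s$ uniformly and take $\mathbb Q=\mathbb P=\mathbb P_{\mathbf s}$. With probability $L\pi(1-\pi)^N\ge L\pi/2$, the deployed parameter is $\xi_j^{s_j}$ for an index $j$ that occurs in no sample. Given this event, the index, and the samples, the sign $s_j$ is still uniform. By Lemma V.2, the controller fails with conditional probability at least $\frac12$. The supremum over $\mathbf s$ is at least the average, so
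$$\mathcal R\ge\tfrac14\min\{1,L/(2N)\}.$$

*(b) Positive risk level.* Suppose $\epsilon_0>0$ and put $\pi=\min\{\epsilon_0/2,1/(2L)\}$. Let $\mathbb Q=\mathbb P$ give mass $\pi$ to each of the $2L$ points $\xi_j^\pm$ and the rest to $0$. By (1), every point of $Z_{\epsilon_0}(\mathbb P)$ is a convex combination of these atoms with weight at most $\frac12$ on each $\xi_j^\pm$. By (14), $T_+\le\frac12\rho-4\rho<-3\rho$ on this set, so (13) holds. Every controller fails at one or both points of each pair. Therefore
$$\mathcal R\ge L\pi=\tfrac12\min\{1,\epsilon_0L\}.$$

*(c) Distribution shift.* Let $\mathbb P$ be uniform on the two points $(0,\pm(\frac12-4\rho))$. Then $T_+\le-4\rho$ on their convex hull, so (13) holds. Obtain $\mathbb Q$ by moving a fraction $\theta=\min\{1,\eta/(5\rho)\}$ of each atom to the corresponding point $\xi^\pm(0)$. This costs $5\rho\theta\le\eta$, and Lemma V.2 gives
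$$\mathcal R\ge\tfrac12\min\{1,\eta/(5\rho)\}.$$

If one of the three minima equals one, then $\mathcal R\ge\frac14$. Otherwise $L/N\le8\mathcal R$, $\epsilon_0L\le2\mathcal R$, and $\eta/\rho\le10\mathcal R$. Adding these inequalities completes the proof. ∎

**Corollary V.4** *(Sample complexity).* Let $\mathbb Q=\mathbb P$, $k\ge2$, $\rho\in(0,1/20]$, and $\delta\in(0,1/20)$.

(i) Suppose $\mathbb P$ is $(0,\rho)$-feasible with a given certificate. With $\epsilon=1/(N+1)$ and $r=\rho\epsilon$, the program (5) is almost surely feasible at every state of $\mathcal O$. If
$$N\ge\delta^{-1}\big(5\mathcal D(\rho/2)+2\ln(1/\beta)\big),$$
then, with confidence $1-\beta$, every continuous feedback satisfying its constraints on $\mathcal O$ has failure probability at most $\delta$.

(ii) For the task of Section V-B, a rule with expected risk at most $\delta$ for all $(0,\rho)$-feasible distributions needs
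$$N\ge(20\delta)^{-1}(144\rho)^{-(k-1)/2}.$$

*Proof.* Almost surely $K_N\subset Z_0(\mathbb P)+\rho\mathbb B^k$, which gives feasibility. The two sample sizes follow from Theorem IV.4 and Theorem V.1(ii). ∎

**Remark V.5** *(Nature of the obstruction).* Since $T_++T_-<0$ on $H$, Lemma V.3 shows that each parameter value used above is certifiable on its own. A controller that knew $\xi$ would therefore never fail. In (b), the distribution is known exactly, so the factor multiplying $\epsilon_0$ is caused by the pointwise nature of the constraints. In (a), the certificate depends on the unknown distribution, and the samples are needed to find it. For fixed $\rho<1/144$, the number required grows exponentially with $k$. •

**Remark V.6** *(Scope).* The lower bound is a worst case over plants. A plant that reveals its parameter early enough may be controlled adaptively with fewer samples. The rule of Section V-A needs neither $\epsilon_0$ nor $\eta$, but we make no claim about the cost of finding $I$ or a certificate. We also do not claim that the value $2n+m-1$ in Proposition IV.1(ii) gives the best exponent for polynomial plants. •

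## VI. Example

In this section, we show that the dependence of (9) on $N$, $\epsilon$, and $r$ is attained by the minimizer of (5), even when the program is strictly feasible everywhere. Consider the safety filter for
$$\dot x=\xi-ux,\qquad x\in\mathbb R^k,\ u\in\mathbb R,\ k\ge2,$$
with $x(0)=0$, $\mathcal S=\mathbb B^k$, $h=1-|x|^2$, $\alpha(s)=2s$, and $\kappa_0=0$. The constraint is $\sigma_{K_N}(x)\le u|x|^2+1-|x|^2$. The minimizer
$$u^*(x)=\big(\sigma_{K_N}(x)-1+|x|^2\big)_+/|x|^2,\qquad u^*(0)=0,$$
vanishes near the origin and is locally Lipschitz.

**Proposition VI.1** *(Failure of the pointwise filter).*

(i) For all $N\ge1$, $\epsilon\in(0,1)$, and $r>0$ with $\rho=r/\epsilon\le\frac16$, there is a distribution $\mathbb P$ on $\mathbb B^k$ for which $u^*$ has
$$\mathbb E\big[\mathbb P(\text{failure})\big]\ge\tfrac1{16}\min\big\{1,(\epsilon+1/N)(6\rho)^{-(k-1)/2}\big\}.$$

(ii) Let $\mathbb P$ be uniform on the unit sphere, fix $\epsilon\in(0,1)$, and let $r=r_N\to0$. Almost surely, $\mathbb P(\text{failure})=1$ for all large $N$.

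*Proof.* For $|\xi|=1$, the solution is $x(t)=s(t)\xi$, where
$$\dot s=\min\{1,\ 1-\sigma_{K_N}(\xi)+(1-s^2)/s\}\qquad\text{for }s>0.$$
It therefore leaves $\mathcal S$ whenever $\sigma_{K_N}(\xi)<1$.

(i) Lift a maximal $\sqrt{6\rho}$-separated subset of $\mathbb B^{k-1}$ to the upper hemisphere. This gives $L\ge(6\rho)^{-(k-1)/2}$ unit vectors with pairwise inner products at most $1-3\rho$. Give each of them mass $\pi=\min\{1/L,(\epsilon+1/N)/8\}$, and give the rest to $0$.

If one of these vectors $\xi$ is sampled at most $\epsilon N/2$ times, its weight in (1) is at most $\frac12$. Then
$$\sigma_{K_N}(\xi)\le\tfrac12+\tfrac12(1-3\rho)+\rho<1.$$
Otherwise it is sampled at least $\max\{1,\epsilon N/2\}\ge(\epsilon N+1)/3$ times. By Markov's inequality, this has probability at most $\frac38$. The expected risk is thus at least $\frac58L\pi$, which implies the claim.

(ii) The CVaR of a unit linear functional is $(1/\epsilon)$-Lipschitz with respect to $\mathcal W_1$, and $\mathcal W_1(\mathbb P_N,\mathbb P)\to0$ almost surely. Hence $\sigma_{K_N}$ converges uniformly on the sphere to $\sigma_{Z_\epsilon(\mathbb P)}$, which there equals a constant smaller than one. ∎

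**Remark VI.2** *(Cost of the concentration radius).* Part (ii) applies to the radius used in [1], under which the pointwise guarantee holds with high confidence for every $N$. Letting $\epsilon$ decrease with $N$ avoids certain failure, but at a high price. If $r$ is of order $N^{-1/k}$ and $r/\epsilon$ may not exceed an available margin $\rho\le\frac16$, then $\epsilon$ is at least of order $N^{-1/k}/\rho$. By part (i), a worst-case risk $\delta<\frac1{16}$ then needs at least order $\delta^{-k}\rho^{-k(k+1)/2}$ samples. The radius $r=\rho/(N+1)$ of Corollary V.4 needs order $\delta^{-1}\rho^{-(k-1)/2}$. Table I collects these comparisons. •

**Table I.** Worst-case closed-loop risk for small $\rho$ and no shift, capped at one and up to factors depending only on $k$.

| Design | Risk | Result |
|---|---|---|
| DRO-SOCP with $r=\rho\epsilon$, when feasible | $(\epsilon+1/N)\,\rho^{-(k-1)/2}$ | Thm. IV.4, Prop. VI.1 |
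| DRO-SOCP with $r\asymp N^{-1/k}$ and $r/\epsilon\le\rho$ | at least $N^{-1/k}\rho^{-(k+1)/2}$ | Remark VI.2 |
| Best rule for $(\epsilon_0,\rho)$-feasible distributions | $(\epsilon_0+1/N)\,\rho^{-(k-1)/2}$ | Thm. V.1 |

## VII. Conclusions

For a bounded constant parameter, we found the worst-case order of the closed-loop failure probability under distributionally robust CLF and CBF constraints. It is governed by the ratio of the Wasserstein radius to the risk level. We showed that no causal controller improves on this order over all plants and feasible distributions, and that the same constraints attain it once the fewest possible samples are discarded. Open questions include the sharp exponent for polynomial plants with many parameters, efficient selection of the discarded samples, and the corresponding limits for parameters that drift over time.
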